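# Optimizing over the Set Packing Relaxation of the Acyclic Subdigraph Problem Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borndörfer and Weismantel relax the acyclic subdigraph problem to a set packing problem on the conflict graph of all acyclic arc sets. We show that this relaxation is provably harder than the problem it relaxes: membership and linear optimization are NEXP-complete, even for polynomially bounded data. Some of its facets need doubly exponential coefficients. Deciding exactly whether a point satisfies all orthonormal representation inequalities of the relaxation is EXP-hard, and hence impossible in polynomial time.

**Mathematics Subject Classification (MSC 2020).** 90C57, 90C60, 68Q17

## 1 Introduction

The subject of this paper is a *relaxation that is harder than the problem it relaxes*.

The *acyclic subdigraph problem* (ASP) asks for an arc set of maximum weight without dicycles in the complete digraph on $n$ nodes, see Grötschel, Jünger & Reinelt [1985]. Borndörfer & Weismantel [2000] associate with it a *conflict graph*. Its nodes are the acyclic arc sets, and two of them are adjacent if their union contains a dicycle. Set packing inequalities for this graph *expand* into valid inequalities for the ASP. The graph has exponential size, but shortest path arguments reduce certain parts of it to polynomial size. This gives polynomial time separation of superclasses of the Möbius ladder inequalities and, for fixed $k$, of the $k$-fence inequalities.

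We ask how hard the relaxation is when the *whole* conflict graph is used. Two convex sets are of interest. The polytope $Q_{\rm SSP}$ is defined by all expanded inequalities. The larger set $Q_{\rm OR}$ is defined by the expanded orthonormal representation inequalities, which are tractable for explicitly given graphs. Both sets lie in the $n(n-1)$-dimensional space of the ASP. They contain the acyclic subdigraph polytope, for which membership is in NP, and they are contained in the dicycle relaxation, for which it is in P. Nevertheless, the following holds.

- Membership in $Q_{\rm SSP}$ and linear optimization over it are NEXP-complete (Theorem 4.2).
- $Q_{\rm SSP}$ has facets that need integer coefficients of size $2^{2^{\Omega(n^{1/3})}}$ (Theorem 4.4).
- Exact membership is EXP-hard for $Q_{\rm OR}$ and for every family of sets between $Q_{\rm SSP}$ and $Q_{\rm OR}$ (Theorem 5.1). With a tolerance given in binary, it is PSPACE-hard (Theorem 5.3).

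The exact problems are therefore intractable without any complexity assumption. The results concern the ASP; we do not prove them for the linear ordering face.

There are four further sections. Section 2 fixes notation and recalls earlier work. Section 3 contains the main construction, which realizes set packing questions about exponentially large graphs as affine sections of the two relaxations. Section 4 applies it to $Q_{\rm SSP}$, and Section 5 to $Q_{\rm OR}$.

## 2 Terminology

For a graph $G$, let $P_{\rm SSP}(G)$ be the convex hull of the incidence vectors $\chi^S$ of its stable sets. Its *antidominant* $\check P_{\rm SSP}(G)$ consists of all vectors that lie componentwise below a point of $P_{\rm SSP}(G)$. The *fractional chromatic number* $\chi_f(G)$ is the reciprocal of the largest $d$ with $d\mathbf 1\in P_{\rm SSP}(G)$.

An *orthonormal representation* assigns unit vectors $\eta_i$ to the nodes such that distinct non-adjacent nodes get orthogonal vectors. With a further unit vector $\eta_0$, it gives the *orthonormal representation inequality* $\sum_i(\eta_0^T\eta_i)^2p_i\le1$. The non-negative solutions of all these inequalities form a convex set ${\rm TH}(G)\supseteq P_{\rm SSP}(G)$.

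Let $D_n=(V,A)$ be the complete digraph, $P_{\rm ASP}$ its acyclic subdigraph polytope, and $\mathfrak G=(\mathfrak V,\mathfrak E)$ the conflict graph. Put

$$\pi_{\mathfrak v}(x):=1-\sum_{ij\in\mathfrak v}(1-x_{ij})\qquad\forall\,\mathfrak v\in\mathfrak V .$$

The *expansion* of an inequality $c^Tp\le c_0$ is $c^T\pi(x)\le c_0$. Suppressing $n$, we define

$$\begin{aligned}
Q_{\rm SSP}&:=\{x\in[0,1]^A:\ \pi(x)\in\check P_{\rm SSP}(\mathfrak G)\},\\
Q_{\rm OR}&:=\{x\in[0,1]^A:\ \pi(x)\text{ satisfies all orthonormal representation inequalities of }\mathfrak G\}.
\end{aligned}$$

Lemma 3.1 of Borndörfer & Weismantel [2000] gives $P_{\rm ASP}\subseteq Q_{\rm SSP}\subseteq Q_{\rm OR}$.

EXP and NEXP denote deterministic and nondeterministic time $2^{\rm poly}$. The time hierarchy theorems give ${\rm P}\ne{\rm EXP}$ and ${\rm NP}\ne{\rm NEXP}$, see Arora & Barak [2009]. We use three further results.

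**2.1 Theorem (Lovász [1979], Grötschel, Lovász & Schrijver [1988], Lovász & Schrijver [1991])**

*(i) $p\in{\rm TH}(G)$ holds if and only if there are a unit vector $\xi_0$ and vectors $\xi_i$ such that $\xi_0^T\xi_i=|\xi_i|^2=p_i$ for all nodes $i$, and $\xi_i^T\xi_j=0$ for all edges $ij$.*

*(ii) A cycle of odd length $\ell$ has an orthonormal representation inequality whose coefficients are all at least $(1+\cos(\pi/\ell))/(\ell\cos(\pi/\ell))$.*

The *Mycielskian* $\mu(G)$ has two nodes $(v,0),(v,1)$ for each node $v$ of $G$, and an apex adjacent to all $(v,1)$. Nodes $(v,\sigma)$ and $(v',\sigma')$ are adjacent if $vv'$ is an edge and $\sigma\sigma'=0$.

**2.2 Theorem (Larsen, Propp & Ullman [1995])**
*If $G$ has an edge, then $\chi_f(\mu(G))=\chi_f(G)+1/\chi_f(G)$.*

A map between bit strings is a *projection* if each output bit is a constant, an input bit, or a negated input bit.

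**2.3 Theorem (Ben-Sasson & Viola [2014])**
*Let $L\in{\rm NEXP}$. From a word $\omega$ one can compute in polynomial time projections $\psi_1,\dots,\psi_t:\{0,1\}^s\to\{0,1\}^s$ and a 3-CNF formula $\Delta$ in $t$ variables with the following property. If $\omega\in L$, some $X:\{0,1\}^s\to\{0,1\}$ satisfies $\Delta(X(\psi_1(z)),\dots,X(\psi_t(z)))$ for all $z$. If $\omega\notin L$, every $X$ does so for at most half of all $z$.*

Two lines of earlier work are close to ours.

**Hard Separation Problems.** Separation is NP-hard for fence inequalities (Müller [1996]), for $\{0,\frac12\}$-cuts (Caprara & Fischetti [1996]), for Chvátal-Gomory cuts (Eisenbrand [1999]), and for comb inequalities (Finet & Drouin-Touchette [2026]). In each case a violation has a short certificate, so these problems are polynomial if ${\rm P}={\rm NP}$. Müller's theorem is the closest result on the present relaxation that we know of.

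**Succinct Graphs.** Graph problems tend to become exponentially harder when the graph is given by a circuit, see Galperin & Wigderson [1983] and Papadimitriou & Yannakakis [1986]. Our reductions rest on this idea. It does not apply directly, because $\mathfrak G$ is a fixed graph whose exponentially many node weights depend affinely on only $n(n-1)$ numbers. In particular, one cannot give an arc set positive weight without giving all its subsets at least that weight. The next section overcomes this obstacle.

## 3 The Conflict Graph of Acyclic Arc Sets

We first specify the graphs to be embedded. A *network graph* $H$ has the node set $\{1,\dots,q\}\times\{0,1\}^m$. The node $(a,\alpha)$ has *type* $a$, and nodes of equal type are non-adjacent. A *test of type $a$* is a statement "$\alpha_i=0$" or "$\alpha_i=1$" about the string of a node of type $a$. These two tests are *opposite*.

For each pair $a<b$ we are given an acyclic digraph $N_{ab}$ with designated start and end nodes. Each of its nodes is labelled with a test of type $a$ or $b$. The nodes $(a,\alpha)$ and $(b,\beta)$ are adjacent in $H$ if and only if $N_{ab}$ has a dipath from a start node to an end node on which all tests hold. The *size* of this description is $q+m$ plus the total number of nodes of the networks.

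**3.1 Observation (Logarithmic Space Adjacency)**
*Let $H$ be a graph on $\{1,\dots,q\}\times\{0,1\}^m$ without edges inside a type. Suppose that a fixed logarithmic space machine decides adjacency from the two nodes and an auxiliary word $\omega$. Then a network description of $H$ can be computed in time polynomial in $q+m+|\omega|$.*

**Proof.**
Fix $a<b$ and $\omega$. Keep $\alpha\beta$ on a separate input tape, one bit of which is scanned in every step, and give the machine a step counter. The nodes of $N_{ab}$ are the pairs of a configuration and a value of the scanned bit, labelled with the corresponding test. Each has arcs to the two nodes of the resulting next configuration. Start and end nodes belong to the initial and the accepting configurations. The counter makes $N_{ab}$ acyclic. □

Fix a network graph $H$. We build a digraph $F$ in two steps.

The first step expresses the edges of $H$ by dicycles. Take disjoint copies of the networks and one additional isolated node for every test; all these are *test nodes*. Add *heads* $h_1,\dots,h_q$. For $a<b$, draw arcs from $h_a$ to the start nodes of $N_{ab}$, from its end nodes to $h_b$, and from $h_b$ to $h_a$. Let $W$ be the set of heads and test nodes. A node $u=(a,\alpha)$ of $H$ is represented by

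$$U(u):=\{h_a\}\cup\{\text{test nodes of type }a\text{ whose test holds for }\alpha\}.$$

The second step penalizes sets that mix different representatives. Define *cells* $Z\subseteq W$ as follows. One cell is $Z_0:=\{h_1,\dots,h_q\}$. For every two test nodes $e,f$ with opposite tests of type $a$, there is a cell

$$Z_{ef}:=\{e,f\}\cup(Z_0\setminus\{h_a\}).$$

Let $r$ be the number of cells. For each cell $Z$, add a *guard* node $g_Z$. Join it by arcs in both directions to all nodes of $Z$ and to all other guards. This completes $F$.

**3.2 Lemma (Dicycles and Cells)**

*(i) Every dicycle of $F[W]$ contains at least two heads.*

*(ii) $F[U(u)\cup U(v)]$ contains a dicycle if and only if $uv$ is an edge of $H$.*

*(iii) Every set $U(u)$ meets every cell exactly once.*

*(iv) If $U\subseteq W$ contains $h_a$ and meets no cell more than once, then $U\subseteq U(u)$ for some $u$ of type $a$.*

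**Proof.**
(i) The networks are disjoint and acyclic, so a dicycle contains a head $h_a$. It leaves $h_a$ either directly for a head of smaller index, or through a network for a head of larger index.

(ii) By (i), we may assume that $u$ and $v$ have types $a<b$. A dicycle contains exactly the heads $h_a$ and $h_b$, so its part from $h_a$ to $h_b$ runs through $N_{ab}$. All tests on this part hold. Conversely, the arc $h_bh_a$ closes any such dipath to a dicycle.

(iii) Let $u$ have type $a$. Then $U(u)$ meets a cell $Z_{ef}$ of type $a$ in exactly one of $e$ and $f$. It meets every other cell in $h_a$ only.

(iv) The cell $Z_0$ excludes a second head. Every test node has an opposite one, so a test node of type $b\ne a$ shares a cell with $h_a$ and is excluded too. The remaining tests have type $a$ and include no opposite pair. Hence some string satisfies them all. □

Now fix $d\in[0,1]^q$, and let $\bar d$ be the vector with value $d_a$ on every node of $H$ of type $a$. Put $\lambda:=1/(r+1)$, and let $\deg(e)$ be the number of cells that contain $e$. We assign the costs

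$$y(e):=\lambda\deg(e)\ \text{ for test nodes},\qquad y(h_a):=\lambda(\deg(h_a)+1-d_a),\qquad y(g_Z):=1-\lambda .$$

All costs lie in $[\lambda,1]$. For $U\subseteq W$, counting incidences gives

$$1-y(U)=\lambda\sum_Z\bigl(1-|U\cap Z|\bigr)+\lambda\Bigl(1-\sum_{h_a\in U}(1-d_a)\Bigr).\tag{1}$$

Let $n\ge2|V(F)|$, and choose distinct nodes $e^-,e^+$ of $D_n$ for the nodes $e$ of $F$. We call $e^-e^+$ the *node arc* of $e$, and we call $e^+f^-$ a *link* if $ef$ is an arc of $F$. Define $x(d)\in[0,1]^A$ to be $1-y(e)$ on the node arc of $e$, one on links, and zero elsewhere. This point depends affinely on $d$ and can be computed in polynomial time.

An arc set $\mathfrak v$ is *proper* if it consists of node arcs and links. Let $U_{\mathfrak v}$ be the set of nodes of $F$ whose node arcs it contains. For proper $\mathfrak v\in\mathfrak V$ we have $\pi_{\mathfrak v}(x(d))=1-y(U_{\mathfrak v})$. A dicycle in a proper set $\mathfrak v$ alternates between node arcs and links, and so gives a dicycle in $F[U_{\mathfrak v}]$. The converse holds if $\mathfrak v$ contains all links.

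Let $\hat u$ consist of all links and the node arcs of $U(u)$. Let $\hat Z$ consist of all links and the node arc of $g_Z$. These sets are distinct and acyclic.

**3.3 Lemma (Lifting)**
*Let $c\ge0$ and let $c^Tp\le1$ be valid for $P_{\rm SSP}(H)$. Then*

$$\varphi_c(x):=\sum_uc_u\pi_{\hat u}(x)+\sum_Z\pi_{\hat Z}(x)\le1$$

*is valid for $Q_{\rm SSP}$. It is valid for $Q_{\rm OR}$ if $c^Tp\le1$ is an orthonormal representation inequality. Moreover,*

$$\varphi_c(x(d))=1+\lambda(c^T\bar d-1).\tag{2}$$

**Proof.**
By Lemma 3.2 (ii), the nodes $\hat u$ induce a copy of $H$ in $\mathfrak G$. The nodes $\hat Z$ form a clique, and by Lemma 3.2 (iii) each of them is adjacent to every $\hat u$. This proves the first claim.

An orthonormal representation of $H$ extends to $\mathfrak G$: give every $\hat Z$ the vector $\eta_0$, and give the remaining nodes orthonormal vectors in new dimensions. The new coefficients are one and zero, respectively. This proves the second claim.

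Finally, $\pi_{\hat Z}(x(d))=\lambda$, while (1) and Lemma 3.2 (iii) give $\pi_{\hat u}(x(d))=\lambda\bar d_u$. Since $r\lambda=1-\lambda$, equation (2) follows. □

The next theorem shows that the other nodes of $\mathfrak G$ impose no further condition on $d$.

**3.4 Theorem (Embedding of Network Graphs)**
*Let $H$ be a network graph and $d\in[0,1]^q$. Then*

$$x(d)\in Q_{\rm SSP}\iff\bar d\in P_{\rm SSP}(H),\qquad x(d)\in Q_{\rm OR}\iff\bar d\in{\rm TH}(H).$$

**Proof.**
Both $P_{\rm SSP}(H)$ and ${\rm TH}(H)$ are described by non-negativity and inequalities of the kinds in Lemma 3.3. That lemma therefore gives both implications from left to right.

For the converse, let $\mathfrak S_Z$ be the set of proper $\mathfrak v\in\mathfrak V$ with $U_{\mathfrak v}\subseteq(W\setminus Z)\cup\{g_Z\}$. The set $W\setminus Z$ contains at most one head and no neighbour of $g_Z$. By Lemma 3.2 (i), $\mathfrak S_Z$ is stable in $\mathfrak G$.

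Call $\mathfrak v\in\mathfrak V$ *thin* if it is proper, $U_{\mathfrak v}\subseteq W$, and $U_{\mathfrak v}$ meets no cell more than once. A thin set has at most one head. Put

$$\delta_{\mathfrak v}:=\begin{cases}1&\text{if }\mathfrak v\text{ is thin and has no head},\\ d_a&\text{if }\mathfrak v\text{ is thin and has the head }h_a,\\ 0&\text{otherwise.}\end{cases}$$

We claim that

$$\pi(x(d))\le\lambda\sum_Z\chi^{\mathfrak S_Z}+\lambda\delta.\tag{3}$$

Consider a coordinate $\mathfrak v$.

- If $\mathfrak v$ is not proper, or if $U_{\mathfrak v}$ contains a guard and a second node, the left side is at most zero.
- If $\mathfrak v$ is proper and $U_{\mathfrak v}=\{g_Z\}$, the left side is $\lambda$, and $\mathfrak v\in\mathfrak S_Z$.
- If $\mathfrak v$ is proper and $U_{\mathfrak v}\subseteq W$, we use (1). For thin $\mathfrak v$, its two terms equal the two terms on the right of (3). Otherwise, some cell is met at least twice. The first term of (1) is then at least $\lambda$ below that of (3), and the second is at most $\lambda$.

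This proves (3). Its right side is a convex combination of $\delta$ and $r$ incidence vectors of stable sets. It remains to show that $\delta$ lies in $P_{\rm SSP}(\mathfrak G)$ or ${\rm TH}(\mathfrak G)$, respectively.

For each thin $\mathfrak v$ with a head, Lemma 3.2 (iv) gives a node $\rho(\mathfrak v)$ of $H$ with $U_{\mathfrak v}\subseteq U(\rho(\mathfrak v))$, and $\delta_{\mathfrak v}=\bar d_{\rho(\mathfrak v)}$. If two thin sets are in conflict, both have heads by Lemma 3.2 (i). Their images under $\rho$ are then adjacent by Lemma 3.2 (ii).

Suppose that $\bar d$ is a convex combination of stable sets $S$ of $H$. Each $\rho^{-1}(S)$, together with all thin sets without a head, is stable in $\mathfrak G$. The same combination of these stable sets is $\delta$.

Suppose that $\bar d\in{\rm TH}(H)$, with vectors $\xi$ as in Theorem 2.1 (i). Assign $\xi_{\rho(\mathfrak v)}$ to thin sets with a head, $\xi_0$ to thin sets without one, and zero to all other nodes. These vectors show that $\delta\in{\rm TH}(\mathfrak G)$. □

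## 4 The Set Packing Relaxation

We now apply Theorem 3.4 to graphs that encode formulas. The encoding combines two classical devices: a clause gadget for 3-colouring, in the style of Garey, Johnson & Stockmeyer [1976], and the product with a triangle, which turns colourings into stable sets, see Berge [1973].

Let $\Phi$ be a formula with clauses indexed by $j\in\{0,1\}^m$. Each clause has three ordered *entries*, which are variables, negated variables, or the constants $0$ and $1$. The graph $G_\Phi$ has for every $j$ a *block* of 14 nodes

$$t_j,\ f_j,\ o_j,\qquad p_{ji},\ \bar p_{ji}\quad(i=1,2,3),\qquad s_{j1},\dots,s_{j5}.$$

Write $\ell_{ji}$ for $p_{ji}$, $\bar p_{ji}$, $f_j$, or $t_j$ when entry $i$ of clause $j$ is a variable, a negated variable, $0$, or $1$, respectively. The edges are:

- $t_jf_k$, $t_jo_k$, and $f_jo_k$ for all $j,k$;
- $o_jp_{ji}$ and $o_j\bar p_{ji}$;
- $p_{ji}\bar p_{kl}$ whenever the entries $(j,i)$ and $(k,l)$, not necessarily distinct, involve the same variable;
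- the triangles $s_{j1}s_{j2}s_{j3}$ and $s_{j4}s_{j5}t_j$, and the edges $\ell_{j1}s_{j1}$, $\ell_{j2}s_{j2}$, $s_{j3}s_{j4}$, $\ell_{j3}s_{j5}$.

The graph $H_\Phi$ consists of three copies of $G_\Phi$, with the three copies of each node joined in a triangle. The type of a node is its position in its block together with the number of its copy. There are $q=42$ types, and no edge joins nodes of equal type.

**4.1 Lemma (Formula Graphs)**

*(i) If $\Phi$ is satisfiable, then $\frac13\mathbf 1\in P_{\rm SSP}(H_\Phi)$.*

*(ii) If every assignment violates at least $\nu$ clauses, then every stable set of $H_\Phi$ has at most $14\cdot2^m-\nu$ nodes.*

**Proof.**
(i) Give $t_j,f_j,o_j$ the colours $t,f,o$. Colour $p_{ji}$ and $\bar p_{ji}$ with $t$ and $f$ according to a satisfying assignment, arbitrarily for constant entries. Colour $(s_{j1},\dots,s_{j5})$ with $(f,o,t,f,o)$, $(o,f,t,f,o)$, or $(t,o,f,o,f)$ when the first true entry has position 1, 2, or 3, respectively. This is a proper 3-colouring of $G_\Phi$. Taking each node in the copy named by its colour gives a stable set of $H_\Phi$. The three cyclic shifts of the colours partition $H_\Phi$ into three such sets.

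(ii) A stable set of $H_\Phi$ is a proper 3-colouring of an induced subgraph of $G_\Phi$. Consider the fully coloured blocks. Their nodes $t_j,f_j,o_j$ carry three colours $t,f,o$ that do not depend on $j$, and their nodes $p_{ji},\bar p_{ji}$ define a consistent partial assignment. If all $\ell_{ji}$ of such a block had colour $f$, so would $s_{j3}$. The adjacent nodes $s_{j4}$ and $s_{j5}$ would then both have colour $o$. Thus the assignment satisfies the clauses of all fully coloured blocks, and at least $\nu$ blocks miss a node. □

**4.2 Theorem (Membership and Optimization)**
*The following problems are NEXP-complete under polynomial time many-one reductions.*

*(i) Given $x\in\mathbb Q^A$, decide whether $x\in Q_{\rm SSP}$.*

*(ii) Given $w\in\mathbb Z^A$ and $K\in\mathbb Z$, decide whether $\max\{w^Tx:x\in Q_{\rm SSP}\}\ge K$.*

*Problem (i) remains hard for points with a common denominator of at most $2n$. Problem (ii) remains hard for non-negative weights bounded by a polynomial in $n$, under the promise that the maximum is at least $K$ or at most $K-2$.*

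**Proof.**
A point $x\in[0,1]^A$ lies in $Q_{\rm SSP}$ if and only if $\pi(x)\le\sum_S\theta_S\chi^S$ for convex multipliers $\theta_S$ on the stable sets of $\mathfrak G$. Apart from non-negativity, this system has $2^{O(n^2)}$ rows. The same is true when $x$ is variable and $w^Tx\ge K$ is added. A basic solution therefore has exponential support and exponential encoding length. It can be guessed and checked, so both problems are in NEXP.

Let $L\in{\rm NEXP}$, and apply Theorem 2.3 to a word $\omega$. By repeating clauses and entries, we may assume that $\Delta$ has $2^\kappa$ clauses with three entries each, where $2^\kappa$ is polynomial in $|\omega|$. Let $\Phi$ be the conjunction of $\Delta(X(\psi_1(z)),\dots,X(\psi_t(z)))$ over all $z$, with the values of $X$ as variables. Put $m:=s+\kappa$ and $k:=2^{\kappa+1}$. If $\omega\in L$, then $\Phi$ is satisfiable. Otherwise, every assignment violates at least $2^{s-1}=2^m/k$ clauses.

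Given $\Delta$ and the projections, adjacency in $H_\Phi$ is decided by comparing indices and variable names bit by bit. Observation 3.1 thus applies. Carry out the construction of Section 3 with $n\ge|\omega|$, and let $x^*:=x(\frac13\mathbf 1)$. Its entries have the common denominator $3(r+1)\le2n$. Put

$$\beta:=14-1/k,\qquad c:=\mathbf 1/(\beta2^m).$$

Then $c^T(\frac13\mathbf 1)=14/\beta$. The computation of (2), which holds for every $c$, gives

$$\beta\varphi_c(x^*)=\beta+\lambda/k.$$

If $\omega\in L$, then $x^*\in Q_{\rm SSP}$ by Lemma 4.1 (i) and Theorem 3.4. If $\omega\notin L$, then $\beta\varphi_c\le\beta$ holds on $Q_{\rm SSP}$ by Lemmas 4.1 (ii) and 3.3, and so $x^*\notin Q_{\rm SSP}$. This proves (i).

The affine function $\beta\varphi_c$ can be written down explicitly. Its coefficients on the node arcs are $1$ for heads, $\frac12$ for test nodes, and $\beta$ for guards. On links the coefficient is $42+\beta r$, and elsewhere it is zero. Its value at $\mathbf 1$ is $42+\beta r$. Hence

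$$2k(r+1)\beta\varphi_c(x)=w^Tx+w_0$$

with polynomially bounded integers $w\ge0$ and $w_0$. Put $K:=2k(r+1)\beta+2-w_0$. The maximum is at least $K$ if $\omega\in L$, and at most $K-2$ otherwise. □

**4.3 Corollary (No Short Certificates)**
*Neither problem of Theorem 4.2 is in NP or in coNP.*

**Proof.**
The first would give ${\rm NEXP}={\rm NP}$. The second would give ${\rm NP}\subseteq{\rm NEXP}\subseteq{\rm coNP}$, hence ${\rm NP}={\rm coNP}$ and again ${\rm NEXP}={\rm NP}$. □

The difficulty is also visible in the facets. By Cramer's rule, the facets of the 0/1 polytope $P_{\rm ASP}$ can be written with integer coefficients of $O(n^2\log n)$ bits. No polynomial bound of this kind holds for its relaxation.

**4.4 Theorem (Facets with Doubly Exponential Coefficients)**
*There is a constant $\gamma>0$ such that, for all large $n$, the polytope $Q_{\rm SSP}$ has a facet for which every defining integral inequality has a coefficient of absolute value at least $2^{2^{\gamma n^{1/3}}}$.*

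**Proof.**
Let $M_1$ be a single node and $M_{k+1}:=\mu(M_k)$. Write $\chi_f(M_k)=s_k/t_k$ in lowest terms. Then $(s_2,t_2)=(2,1)$, and Theorem 2.2 gives $(s_{k+1},t_{k+1})=(s_k^2+t_k^2,\,s_kt_k)$, because these two numbers are again coprime. Thus $s_q\ge2^{2^{q-2}}$.

A node of $M_q$ is described by the stage $a$ at which its ancestor was created and by bits $\alpha_{a+1},\dots,\alpha_q$. By induction, nodes of equal stage are non-adjacent, and for $a<b$,

$$(a,\alpha)\text{ is adjacent to }(b,\beta)\iff\alpha_b=1\text{ and }\alpha_j\beta_j=0\text{ for all }j>b.$$

Let $H$ be the graph on $\{1,\dots,q\}\times\{0,1\}^q$ with this rule. The unused bits only create non-adjacent twins, so $\chi_f(H)=s_q/t_q$.

The network $N_{ab}$ starts with a layer consisting of the single test $\alpha_b=1$. For each $j>b$ it has a layer with the two tests $\alpha_j=0$ and $\beta_j=0$. Consecutive layers are completely joined. There are $O(q^3)$ test nodes in total. Every test for the value one labels at most two nodes, so there are also $O(q^3)$ cells. The construction therefore fits into $D_n$ with $q=\Omega(n^{1/3})$.

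For a scalar $d$, we have $x(d\mathbf 1)=x(\mathbf 0)+\lambda d\,\chi$, where $\chi$ is the incidence vector of the $q$ node arcs of the heads. By Theorem 3.4, this segment leaves $Q_{\rm SSP}$ at $d^*=t_q/s_q\le\frac12$. The polytope is rational, and it is full dimensional because it contains $P_{\rm ASP}$. Hence some facet is tight at $d^*$ and violated beyond it.

Let $w^Tx\le w_0$ be an integral inequality defining this facet. Then $w^T\chi\ne0$, and

$$d^*\,w^T\chi=(r+1)w_0-w^T\bigl((r+1)x(\mathbf 0)\bigr)$$

is an integer. Thus $s_q$ divides $w^T\chi$, and some coefficient has absolute value at least $s_q/q$. □

For comparison with the dicycle relaxation, we note that all this complexity improves the feedback arc set bound by a factor of at most two. The argument is a standard threshold rounding.

**4.5 Observation (Strength of the Relaxation)**
*For $w\ge0$, let $\tau$ and $\tau'$ be the minima of $w^T(\mathbf 1-x)$ over the dicycle relaxation and over $Q_{\rm SSP}$. Then $\tau\le\tau'\le2\tau$.*

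**Proof.**
A dicycle splits into two conflicting dipaths, whose edge inequality expands into the dicycle inequality. This gives $\tau\le\tau'$. Conversely, let $x$ attain $\tau$ and put $y:=\mathbf 1-x$, so that $y(C)\ge1$ for all dicycles $C$. For $\theta\in[0,1]$, the set $\{\mathfrak v:2y(\mathfrak v)<\theta\}$ is stable in $\mathfrak G$. Averaging over $\theta$ gives the vector with entries $\max\{0,1-2y(\mathfrak v)\}$. It dominates $\pi(x')$ for $x':=\max\{\mathbf 0,\mathbf 1-2y\}$. Hence $x'\in Q_{\rm SSP}$, and $w^T(\mathbf 1-x')\le2\tau$. □

## 5 The Orthonormal Representation Inequalities

For an explicitly given graph, one can optimize and separate over ${\rm TH}(G)$ in polynomial time up to a tolerance given in binary, see Grötschel, Lovász & Schrijver [1988]. This makes $Q_{\rm OR}$ the natural candidate for a tractable substitute for $Q_{\rm SSP}$. However, the vectors of Theorem 2.1 (i) can be forced to follow a deterministic computation of exponential length.

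**5.1 Theorem (Exact Membership)**
*For every $n$, let $Q$ be any set with $Q_{\rm SSP}\subseteq Q\subseteq Q_{\rm OR}$. Deciding whether $x\in Q$ is EXP-hard, even for points with a common denominator of at most $2n$.*

**Proof.**
We start with a propagation rule. Let $\Phi$ be a formula as in Section 4 with $\frac13\mathbf 1\in{\rm TH}(H_\Phi)$, and take the vectors of Theorem 2.1 (i) on one copy of $G_\Phi$. If three of them are pairwise orthogonal, their sum $\xi$ satisfies $|\xi-\xi_0|^2=1-2+1=0$. Thus

$$\text{any three pairwise orthogonal node vectors sum to }\xi_0.\tag{4}$$

By (4), the vectors of $t_j,f_j,o_j$ do not depend on $j$; call them $\mathbf t,\mathbf f,\mathbf o$. Again by (4), the vectors of $p_{ji}$ and $\bar p_{kl}$ sum to $\mathbf t+\mathbf f$ whenever they belong to the same variable. So every variable and every negated variable has a well defined vector. If a variable has the vector $\mathbf t$, its negation has $\mathbf f$.

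Suppose that $\ell_{j1}$ and $\ell_{j2}$ have the vector $\mathbf f$. We apply (4) four times.

- The vectors of $s_{j1}$ and $s_{j2}$ are orthogonal to each other and to $\mathbf f$, so $s_{j3}$ has $\mathbf f$.
- The vector of $s_{j4}$ is orthogonal to $\mathbf f$ and $\mathbf t$, so it is $\mathbf o$.
- The vector of $s_{j5}$ is orthogonal to $\mathbf o$ and $\mathbf t$, so it is $\mathbf f$.
- The vector of $\ell_{j3}$ is orthogonal to $\mathbf f$ and $\mathbf o$, so it is $\mathbf t$.

We have shown:

$$\text{if the first two entries of a clause have the vector }\mathbf f,\text{ the third has }\mathbf t.\tag{5}$$

Now let $L\in{\rm EXP}$ be decided by a deterministic one-tape machine. On input $\omega$ it halts in fewer than $2^s$ steps, where $s\ge|\omega|$ is polynomial in $|\omega|$. Run it on a cyclic tape of length $2^{s+2}$, and let halting configurations repeat. A *symbol* records a tape letter and, at the position of the tape head, the state. The symbol in position $i$ at time $\tau+1$ is a fixed function $\Lambda$ of the symbols in positions $i-1,i,i+1$ at time $\tau$. Let $\Phi$ consist of the following clauses, for all $\tau<2^s$, all positions $i$, and all symbols:

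$$\begin{array}{ll}
0\vee0\vee X_{0,i,\sigma}&\text{if }\sigma\text{ is the initial symbol at }i,\\
\neg X_{\tau,i-1,\sigma}\vee\neg X_{\tau,i,\sigma'}\vee Y_{\tau,i,\sigma,\sigma'},\\
\neg Y_{\tau,i,\sigma,\sigma'}\vee\neg X_{\tau,i+1,\sigma''}\vee X_{\tau+1,i,\Lambda(\sigma,\sigma',\sigma'')},\\
\neg X_{\tau,i,\sigma}\vee0\vee0&\text{if }\sigma\text{ contains the rejecting state.}
\end{array}$$

Index the clauses by binary encodings of their kind and parameters, and assign $1\vee1\vee1$ to unused strings. Adjacency in $H_\Phi$ requires only comparisons, additions of $\pm1$, and access to $\omega$. Observation 3.1 therefore applies, and $x^*:=x(\frac13\mathbf 1)$ can be computed in polynomial time.

If $\omega\in L$, the actual computation satisfies $\Phi$. Then $x^*\in Q_{\rm SSP}\subseteq Q$ by Lemma 4.1 (i) and Theorem 3.4.

If $\omega\notin L$, suppose that $x^*\in Q_{\rm OR}$. Theorem 3.4 gives $\frac13\mathbf 1\in{\rm TH}(H_\Phi)$. By (5) and induction on $\tau$, the variable $X_{\tau,i,\sigma}$ has the vector $\mathbf t$ whenever $\sigma$ is the actual symbol in position $i$ at time $\tau$. The machine rejects, so (5) applied to a clause of the last kind gives $\mathbf f=\mathbf t$. This is impossible, because these vectors are orthogonal and non-zero. Hence $x^*\notin Q$. □

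**5.2 Corollary (Separation of Orthonormal Representation Inequalities)**
*There is a constant $\gamma>0$ such that no deterministic algorithm decides in time $2^{O(n^\gamma)}$ whether a point of $[0,1]^A$ with a common denominator of at most $2n$ violates an expanded orthonormal representation inequality.*

**Proof.**
By the time hierarchy theorem, some $L\in{\rm EXP}$ is not decidable in time $2^{O(|\omega|)}$. For small enough $\gamma$, the reduction of Theorem 5.1 has $n=O(|\omega|^{1/\gamma})$. □

The proof of Theorem 5.1 uses exact equations and gives no useful bound on the violation. A different graph shows that a tolerance does not make the problem polynomial either, unless ${\rm P}={\rm PSPACE}$.

**5.3 Theorem (Membership up to a Tolerance)**
*Given a rational point $x$ and a rational $\varepsilon>0$ in binary, it is PSPACE-hard to distinguish the case $x\in Q_{\rm SSP}$ from the case that $x$ has $\ell_1$-distance at least $\varepsilon$ from $Q_{\rm OR}$.*

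**Proof.**
Take a deterministic polynomial space machine and an input. Encode the configurations by strings in $\{0,1\}^m$. Let $\alpha^0$ be the initial configuration and $\alpha^1$ the unique accepting one, which has no successor. Define $H$ with three types. Join $(1,\alpha)$ and $(2,\beta)$ if $\beta=\alpha$ or if $\beta$ is the successor of $\alpha$. Join every node of type 3 to $(1,\alpha^0)$ and to $(2,\alpha^1)$. Observation 3.1 applies; put $x^*:=x(\frac12\mathbf 1)$.

The property that the computation from a string reaches $\alpha^1$ is preserved along the edges between types 1 and 2. So these edges connect $(1,\alpha^0)$ to $(2,\alpha^1)$ if and only if the machine accepts.

If it does not accept, exchange the two sides in the component of $(2,\alpha^1)$ in this bipartite subgraph. Both neighbours of the nodes of type 3 then lie on one side, so $H$ is bipartite. Theorem 3.4 gives $x^*\in Q_{\rm SSP}$.

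If it accepts, $H$ contains a cycle of odd length $\ell\le N:=3\cdot2^m$. Extend the inequality $c^Tp\le1$ of Theorem 2.1 (ii) to $H$ with zero coefficients. It remains an orthonormal representation inequality, since chords only remove orthogonality conditions. From $1-\cos(\pi/\ell)\ge2/\ell^2$ we get

$$c^T(\tfrac12\mathbf 1)\ge1+\frac{1-\cos(\pi/\ell)}{2\cos(\pi/\ell)}\ge1+\frac1{N^2}.$$

By Lemma 3.3, $\varphi_c\le1$ is valid for $Q_{\rm OR}$, and $x^*$ violates it by at least $\lambda/N^2$. The coefficients of the variables in $\varphi_c$ lie in $[0,N+r]$. We can thus take $\varepsilon:=\lambda/(N^2(N+r))$, which has polynomial encoding length. □

These results are consistent with the algorithms of Borndörfer & Weismantel [2000], which work on conflict graphs of polynomial size. Corollary 5.2 shows that their polynomial time separation cannot be extended to an exact test of the orthonormal representation inequalities of the whole graph $\mathfrak G$. Our lower bounds do not apply to superclasses that cut into $Q_{\rm SSP}$. Indeed, the class of *all* valid inequalities for $P_{\rm ASP}$ can be separated in polynomial time with an NP oracle.
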